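\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Gibbs}{\mathsf{Gibbs}}
\newcommand{\lo}{\underline{G}}
\newcommand{\hi}{\overline{G}}
\DeclareMathOperator*{\smin}{smin}

\begin{document}

\title{Loopy Belief Propagation Converges on\\ Log-Concave Pairwise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study loopy belief propagation on a graph whose nodes carry real variables and whose node and edge factors are log-concave. For Gaussian factors the algorithm is known to converge however strong the interactions are. For other factors, the general guarantees require weak interactions or scaled diagonal dominance. Moallemi and Van Roy asked whether the min-sum algorithm converges without the latter condition when delays are bounded. We show that neither condition is needed. If the node potentials are strongly convex and the edge potentials are convex with bounded mixed derivatives, then both sum-product and min-sum converge on every graph, from all convex initial messages, and under every totally asynchronous schedule. The convergence is geometric in the number of rounds, with an exponent that is optimal within a factor of two. For min-sum with its standard initialization, we also prove convergence for arbitrary differentiable convex edge potentials and strictly convex, superlinear node potentials. The proofs rest on an inequality for the derivatives of a convex function on the four sides of a rectangle. Examples show that the conclusion fails for factors of three variables.
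\end{abstract}

\section{Introduction}
Belief propagation (BP) is a basic method for inference in graphical models~\cite{pearl,yedidia}. Each node combines its own evidence with the messages of its neighbors and passes a summary along each edge. The sum-product form of the algorithm estimates marginal distributions, and the min-sum form estimates the most probable configuration. Both are exact on trees. On a graph with cycles the same updates can be run, but evidence returns to the node that produced it, and the messages may oscillate or diverge. A central question is which models exclude this behavior.

We consider models in which every node holds a real variable, every factor involves at most two variables, and every factor is log-concave. Examples include paired-comparison models with Gaussian priors, smooth edge-preserving image priors, and the estimation of clock offsets from noisy differences. In a network the nodes need not act in step, so we allow messages to be updated in any order and with unbounded delays.

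The guarantees available for such models on arbitrary graphs fall into two groups. Those in the first group limit the influence of the neighbors on a node, by a contraction condition~\cite{tatikonda,ihler,noorshams} or by scaled diagonal dominance~\cite{mvr10}. Those in the second group allow interactions of any strength, but only for Gaussian factors, where convexity of the individual potentials suffices~\cite{malioutov,mvr09}. The Gaussian proofs use the linearity of the updates of the means. For a non-Gaussian model the Hessian changes from one iteration to the next, and even the sign of an interaction may change. Our aim is to show that convexity of the individual potentials still suffices.

\subsection{Contributions}
We analyze the unmodified BP updates, without damping or reweighting. The main results are the following.
\begin{itemize}
\item We prove that sum-product and min-sum converge under every totally asynchronous schedule and from all convex initial messages (Theorem~\ref{thm:main}). The ratio $\kappa$ of the total interaction at a node to the curvature of the node potentials may be any finite number.
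\item For the standard initialization, the mean squared Wasserstein error after $r$ rounds is at most an explicit multiple of $(\kappa/(\kappa+1))^{r}$. The multiple does not depend on the number of nodes, and the exponent is optimal within a factor of two. The limit is close to the true marginals on graphs of large girth (Corollary~\ref{cor:girth}).
\item For min-sum we remove all assumptions on second derivatives (Theorem~\ref{thm:minsum}). This answers the question of Moallemi and Van Roy~\cite{mvr10} affirmatively for pairwise programs with superlinear node potentials, even when delays are unbounded.
\item We prove an inequality for convex functions of two variables (Lemma~\ref{lem:rect}) that takes the place of diagonal dominance in the analysis.
\end{itemize}

\subsection{Related Work}
The closest work is that of Moallemi and Van Roy~\cite{mvr10}. They prove that min-sum converges under total asynchronism when the Hessian of a convex objective is scaled diagonally dominant, with one scaling that is valid at every point. Among their open issues, they ask whether this condition can be dropped under partial asynchronism, that is, when delays are bounded.

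For Gaussian models, Weiss and Freeman~\cite{weiss} prove convergence under diagonal dominance. Malioutov et~al.~\cite{malioutov} and Moallemi and Van Roy~\cite{mvr09} extend this to quadratic objectives that split into convex node and edge terms. For quadratics, such a splitting is essentially equivalent to scaled diagonal dominance~\cite{boman}. Applied to a non-quadratic objective, this equivalence gives a scaling at each point, but in general no common one. Section~\ref{sec:nodom} has an example.

Tatikonda and Jordan~\cite{tatikonda} relate the convergence of sum-product to the decay of boundary influence on the computation tree. We follow this route. The criteria of~\cite{tatikonda,ihler,mooij} obtain convergence from weak interactions, and Noorshams and Wainwright~\cite{noorshams} assume contractivity in their treatment of continuous variables on loopy graphs. Strong interactions have been handled under special structure, for example in ferromagnetic Ising models~\cite{koehler} and network flows~\cite{gamarnik}. Lacker and Zhang~\cite{lackerzhang} study the fixed points of homogeneous models on regular trees whose interactions depend on differences of neighboring values. Other work obtains convergence for different algorithms, such as message passing for convexified free energies~\cite{hazan} and sequential mean-field updates for log-concave measures~\cite{arnese}.

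Several tools in our proofs are classical. Nested boxes are the standard device for asynchronous iterations~\cite{bt}. Enclosing the solutions of a differential equation in a moving box goes back to M\"uller~\cite{muller}, and bounding chains~\cite{huber} are a probabilistic counterpart. Finite graph covers are used to study message passing in~\cite{vontobel,ruozzi}. To our knowledge, the new ingredients are Lemma~\ref{lem:rect} and its use to shrink such enclosures with no dominance or sign condition.

\underline{Notation:} We write $[N]=\{1,\ldots,N\}$ and $\|\cdot\|$ for the Euclidean norm. The derivatives of a function of two variables are $\partial_1$ and $\partial_2$. The quadratic Wasserstein distance is $\W(\mu,\nu)=\inf(\E|X-Y|^2)^{1/2}$, where the infimum is over couplings of $X\sim\mu$ and $Y\sim\nu$.

\section{Problem Formulation}
Let $\mathcal G$ be a simple undirected graph on $[N]$ with edge set $\mathcal E$, and let $\mathcal N(i)$ be the set of neighbors of node $i$. The model is given by the energy
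\begin{equation}
F(x)=\sum_{i\in[N]}f_i(x_i)+\sum_{\{i,j\}\in\mathcal E}f_{ij}(x_i,x_j),\qquad x\in\R^N,
\end{equation}
with the convention $f_{ij}(x,y)=f_{ji}(y,x)$. Fix a temperature $\tau\ge0$. For an energy $\Phi$, let $\Gibbs(\Phi)$ be the law with density proportional to $e^{-\Phi/\tau}$ if $\tau>0$, and the point mass at the minimizer of $\Phi$ if $\tau=0$. Node $i$ wishes to estimate the $i$-th marginal $\pi_i$ of $\Gibbs(F)$. We denote the minimizer of $F$ by $x^*$.

Except in Theorem~\ref{thm:minsum}, we work under the following assumption.

\begin{assumption}\label{ass}
All potentials are twice continuously differentiable. There is an $\alpha>0$ with $f_i''\ge\alpha$ for all $i$. Each $f_{ij}$ is convex on $\R^2$ and satisfies $|\partial_1\partial_2f_{ij}|\le L_{ij}$ for some finite $L_{ij}=L_{ji}$.
\end{assumption}

Let $\rho>0$ satisfy $\sum_{j\in\mathcal N(i)}L_{ij}\le\rho$ for all $i$, and put
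\begin{equation}
\kappa=\frac{\rho}{\alpha},\qquad \lambda=\frac{\kappa}{\kappa+1},\qquad \sigma=\sqrt{\frac{\tau}{\alpha}},\qquad C_\kappa=4\kappa^2(\kappa+1).
\end{equation}
We do not assume that $\kappa$ is small.

Each edge carries one message in each direction. At step $t=0,1,\ldots$, a \emph{schedule} selects the messages to be recomputed. For each input of each such computation, it also selects the time $t'\le t$ whose value of that input is used. The schedule is \emph{totally asynchronous} if every message is recomputed infinitely often and the times $t'$ tend to infinity with $t$~\cite{bt}. All schedules below are of this kind. They include the parallel schedule, round-robin schedules, and schedules with bounded delays. The problem is to decide whether the estimates of the nodes converge, and how fast.

\section{Asynchronous Belief Propagation}
We write messages as energies, so that one algorithm covers all temperatures. Let
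\[
\smin_y g(y)=-\tau\log\int_\R e^{-g(y)/\tau}\,dy\quad(\tau>0),\qquad \smin_y g(y)=\min_y g(y)\quad(\tau=0).
\]
Algorithm~\ref{alg} is sum-product when $\tau=1$ and min-sum when $\tau=0$. In the latter case the belief $b_i^t$ is the point mass at the usual min-sum estimate of $x_i^*$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{temperature $\tau\ge0$, a schedule, convex initial messages $m^0_{j\to i}:\R\to\R$}
\For{$t=0,1,\ldots$}{
Each node $i$ reports $b_i^t=\Gibbs\big(f_i+\sum_{j\in\mathcal N(i)}m^t_{j\to i}\big)$\;
\For{each message $j\to i$ selected at step $t$, with input times $t'_l\le t$}{
$m^{t+1}_{j\to i}(x)\gets\smin_y\Big\{f_{ij}(x,y)+f_j(y)+\sum_{l\in\mathcal N(j)\setminus\{i\}}m^{t'_l}_{l\to j}(y)\Big\}$\;
Subtract a constant so that $m^{t+1}_{j\to i}(0)=0$\;
}
All other messages keep their values\;
}
\caption{Asynchronous Belief Propagation}
\label{alg}
\end{algorithm}

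A \emph{run} is a choice of schedule and initial messages. We call the initialization \emph{anchored} if $m^0_{j\to i}(x)=f_{ij}(x,z_{j\to i})$ for some guesses $z_{j\to i}$ of the value of $x_j$. This is the standard initialization of min-sum, and zero guesses give the usual start of Gaussian BP. The flat initialization $m^0_{j\to i}=0$ is convex but in general not anchored.

To count rounds, give each initial message \emph{age} $0$. Give a computed message age one plus the least age of its inputs, or age $\infty$ if it has no inputs. Let $r(t)$ be the minimum of $t$ and the ages of the messages $m^t_{j\to i}$. For the parallel schedule, $r(t)=t$. If every message is recomputed at least once in any $D$ consecutive steps, from inputs at most $D$ steps old, then $r(t)\ge\lfloor t/(2D)\rfloor$.

\begin{lemma}[Well-Posedness]\label{lem:well}
In every run, all messages are finite and convex, and $r(t)\to\infty$.
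\end{lemma}

Let $\T_i$ be the tree of non-backtracking walks in $\mathcal G$ that start at $i$. Its root $o$ is the walk of length zero. A vertex inherits the potential of the node at which its walk ends, and edges inherit potentials and initial messages in the same way. Seen from a vertex whose walk ends at $j$, the tree is a copy of $\T_j$. Let $\mathcal D(v,r)$ be the ball of radius $r$ around a vertex $v$. The next lemma is the usual computation tree representation~\cite{weiss,tatikonda,mvr10}.

\begin{lemma}[Computation Trees]\label{lem:tree}
For each $j\in\mathcal N(i)$, choose a message $m_{j\to i}$ of age at least $r$ from any time of any run. Then $\Gibbs(f_i+\sum_jm_{j\to i})$ is the root marginal of $\Gibbs(\Phi)$, where
\begin{equation}\label{eq:tree}
\Phi(x)=\sum_{v\in\Lambda}f_v(x_v)+\sum_{\substack{\{v,v'\}\subset\Lambda\\ v\sim v'}}f_{vv'}(x_v,x_{v'})+\sum_{\substack{v\in\Lambda,\ v'\notin\Lambda\\ v\sim v'}}m^0_{v'\to v}(x_v)
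\end{equation}
for a finite subtree $\Lambda\supset\mathcal D(o,r)$ of $\T_i$. The initial messages on each branch are those of the corresponding run. Each $v\in\Lambda\setminus\{o\}$ corresponds to one computed message, which determines the part of~\eqref{eq:tree} below $v$. The age of this message is the distance from $v$ to its nearest descendant outside $\Lambda$.
\end{lemma}

Both lemmata are proved in Appendix~\ref{app:add}.

\section{Convergence Analysis}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\tau\ge0$. There are laws $b_1^*,\ldots,b_N^*$, depending only on the potentials and $\tau$, with the following properties. If $\tau=0$, then $b_i^*$ is the point mass at $x_i^*$.
\begin{enumerate}
\item[(a)] If the initialization is anchored with $|z_{j\to i}-x_j^*|\le M$ on all edges, then for every schedule and every $t$,
\begin{equation}\label{eq:main}
\frac1N\sum_{i=1}^N\W^2(b_i^t,b_i^*)\le C_\kappa(M+\sigma)^2\lambda^{r(t)}.
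\end{equation}
\item[(b)] For every run there is a finite $C$ such that $\W^2(b_i^t,b_i^*)\le C\,(r(t)+1)\,\lambda^{r(t)}$ for all $i$ and $t$.
\item[(c)] If $\tau>0$, the messages converge uniformly on compact sets to a fixed point of the updates. This limit is the same for all runs, and its beliefs are the $b_i^*$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality of the Rate]
For $\kappa\ge1$ and $0<\epsilon\le M+\sigma$, the left side of~\eqref{eq:main} is at most $\epsilon^2$ after $O(\kappa\log(2\kappa(M+\sigma)/\epsilon))$ rounds, whatever the size of the graph. Section~\ref{sec:lower} gives models of degree $d$ in which it is at least $M^2\lambda^{2t+2}(1-1/d)^{2t}$ after $t$ parallel rounds. As $d$ is arbitrary, $\lambda$ cannot be replaced in~\eqref{eq:main} by a function of $\kappa$ smaller than $\lambda^2$.
\end{remark}

The full proof is in Appendix~\ref{app:main}. We first outline it.

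\textit{Proof sketch:} Consider a box $\prod_v[\ell_v,u_v]$ with widths $w_v=u_v-\ell_v$. On each face, let the other variables take the values that push hardest out of the box. Diagonal dominance makes the net force point inward on every face of a suitably shaped box. We use instead a statement about all faces of an arbitrary box: the inward forces, weighted by the widths, sum to at least $\alpha\|w\|^2$. The node potentials supply this amount, and Lemma~\ref{lem:rect} shows that every edge contributes a nonnegative term.

By Lemma~\ref{lem:tree}, a belief is a marginal of a tree model, and so it is the long-time law of one coordinate of a Langevin diffusion. We embed the trees in a finite cover of $\mathcal G$ and drive all the diffusions with the same noise. They then lie in one moving box. The noise cancels in the widths of this box, and the inequality above bounds the widths. Vertices far from the boundary of their tree lie in successively smaller boxes, and a quadratic form in the widths drops by the factor $\lambda$ from each box to the next. The tree can be rooted at every vertex of the cover above $i$, so the size of the cover cancels on averaging. This gives~(a). Parts~(b) and~(c) follow once we show that the means on the computation trees stay bounded.

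At zero temperature the boxes do not move, and less regularity is needed.

\begin{theorem}\label{thm:minsum}
Suppose that all potentials are continuously differentiable, each $f_{ij}$ is convex, and each $f_i$ is strictly convex with $f_i'(x)\to\pm\infty$ as $x\to\pm\infty$. Then the min-sum estimates converge to $x^*$ for every anchored initialization and every totally asynchronous schedule.
\end{theorem}

At positive temperature the limit of BP is in general not the true marginal. Our estimates bound the difference when the graph has no short cycles.

\begin{corollary}\label{cor:girth}
If Assumption~\ref{ass} holds and $\mathcal G$ has no cycle of length at most $2k$, then
$\frac1N\sum_{i}\W^2(b_i^*,\pi_i)\le4C_\kappa\sigma^2\lambda^k$.
\end{corollary}

Theorem~\ref{thm:minsum} and Corollary~\ref{cor:girth} are proved in Appendix~\ref{app:add}.

\begin{remark}[Comparison with Previous Work]
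The condition of~\cite{mvr10} asks for $\theta<1$ and positive weights $c_i$ such that
\begin{equation}\label{eq:sdd}
\sum_{j\ne i}c_j\,|\partial_i\partial_jF(x)|\le\theta\,c_i\,\partial_i^2F(x)\qquad\text{for all $i$ and $x$}.
\end{equation}
Theorems~\ref{thm:main} and~\ref{thm:minsum} do not require~\eqref{eq:sdd}, and Theorem~\ref{thm:main} also covers sum-product. For quadratic potentials, Theorem~\ref{thm:main} recovers the convergence of Gaussian BP on pairwise normalizable models~\cite{malioutov}.
\end{remark}

\begin{remark}[Limitations]
We analyze exact messages and do not account for the error of representing them finitely. The constant in part~(b) depends on the run. Theorem~\ref{thm:minsum} needs node potentials that grow faster than linearly, which is more than the coercivity assumed in~\cite{mvr10}. The restriction to pairwise factors cannot be removed, and for min-sum neither can differentiability, as the next section shows.
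\end{remark}

\section{Examples}
All examples in this section are computed in closed form. Where a schedule is needed, it is the parallel one.

\subsection{Comparison to Prior Work}\label{sec:nodom}
Take any graph without isolated nodes. Let $\psi(s)=\log(1+e^s)$, $f_i(x)=x^2/2$, and
\[
f_{ij}(x,y)=5\big[\psi(x-2y)+\psi(y-2x)+\psi(x+y)\big].
\]
This is a logistic regression posterior in which each observation involves two parameters. Assumption~\ref{ass} holds with $\alpha=1$ and $L_{ij}=5$. Given weights $c$, let $i$ have the smallest weight and let $d$ be its degree. Set $x_i=2R$ and $x_j=R$ for $j\ne i$. As $R\to\infty$, we have $\partial_i^2F\to1+5d/4$ and $\sum_{j\ne i}|\partial_i\partial_jF|\to5d/2$. The second limit is larger, so~\eqref{eq:sdd} fails for all weights. Moreover, $\partial_1\partial_2f_{ij}$ is negative at $(2R,R)$ and positive at $(R,-R)$ for large $R$. Thus no edge is attractive or repulsive throughout the plane.

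\subsection{Effect of Interaction Strength}\label{sec:lower}
On a $d$-regular graph, let $f_i(x)=\alpha x^2/2$ and $f_{ij}(x,y)=L(x-y)^2/2$ with $L=\rho/d$. Anchor all messages at $M>0$. Up to a constant, every message has the form $p_tx^2/2-h_tx$, where $p_0=L$, $h_0=LM$, and
\[
p_{t+1}=\frac{LP_t}{L+P_t},\qquad h_{t+1}=\frac{L(d-1)h_t}{L+P_t},\qquad P_t=\alpha+(d-1)p_t.
\]
Since $0\le p_t\le L$, we have $h_{t+1}\ge\lambda(1-1/d)h_t$. The mean of $b_i^t$ is therefore $dh_t/(\alpha+dp_t)\ge M\lambda^{t+1}(1-1/d)^t$. The mean of $b_i^*$ is zero, as anchoring at zero shows. The distance $\W$ is at least the difference of the means.

\subsection{Effect of Factor Size}
Let $f_i(x)=x^2/2$, and let each variable belong to five convex factors of the form $(x+y+z)^2/2$. Run BP on the factor graph with all guesses equal to $1$. The factor-to-variable messages are $p_tx^2/2-h_tx$, where $p_0=1$, $h_0=-2$, and
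\[
p_{t+1}=\frac{P_t}{P_t+2},\qquad h_{t+1}=-\frac{8h_t}{P_t+2},\qquad P_t=1+4p_t.
\]
Since $0\le p_t\le1$, we have $|h_{t+1}|\ge\frac87|h_t|$. The means $5h_t/(1+5p_t)$ of the beliefs diverge at every temperature.

\subsection{Nonsmooth Potentials}
On a $3$-regular graph, let $f_i(x)=x^2/2$ and $f_{ij}(x,y)=|x-y|$, and anchor min-sum at $1$. For every $x$, the point $y=1$ minimizes $|x-y|+y^2/2+2|y-1|$. Hence all messages remain $|x-1|$ up to a constant. Every estimate stays at $1$, although $x^*=0$.

\section{Conclusion and Future Work}
We have shown that on smooth pairwise models with real variables, convex edge potentials and strongly convex node potentials make loopy BP converge under every totally asynchronous schedule. The strength of the interactions affects only the rate. The reason is a property of convex functions in the plane, which extends to nonlinear models the link between convex pairwise splittings and diagonal dominance.

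Several questions remain. Our nonsmooth example is specific to zero temperature, and we do not know whether sum-product always converges with nonsmooth edge potentials or hard convex constraints. We also do not know whether superlinear growth is needed in Theorem~\ref{thm:minsum}. Finally, it would be useful to carry the analysis over to particle and basis-function representations of the messages.

\appendix

\subsection{Preliminaries}
\begin{itemize}
\item We translate the variables so that $x^*=0$. Additive constants in messages affect no belief, so we may normalize all messages to vanish at the new origin.

\item Let $\Lambda\supset\mathcal D(o,k)$ be a finite subtree of $\T_i$. Give each vertex $v'\notin\Lambda$ adjacent to $\Lambda$ a value $z_{v'}\in[-M,M]$. We call the energy~\eqref{eq:tree} with boundary terms $f_{vv'}(x_v,z_{v'})$ a \emph{$(k,M)$-pinned energy}, and the root marginal of its Gibbs law a \emph{$(k,M)$-pinned law at $i$}. Let $\nu_i^k$ be the pinned law with $\Lambda=\mathcal D(o,k)$ and $z=0$.

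\item Let $\Gamma$ be a finite group, with elements $g_{ij}=g_{ji}^{-1}$ assigned to the directed edges of $\mathcal G$. The associated \emph{cover} $\mathcal H$ has vertex set $[N]\times\Gamma$ and edges $(i,\gamma)\sim(j,\gamma g_{ij})$. It inherits the potentials and the constants $L_{ij}$. Its energy $F_{\mathcal H}$ is $\alpha$-strongly convex and has gradient zero at $0$. For $h=(i,\gamma)$, define $\iota_h:\T_i\to\mathcal H$ by
\[
\iota_h(i_0,i_1,\ldots,i_p)=(i_p,\ \gamma g_{i_0i_1}\cdots g_{i_{p-1}i_p}).
\]
This map sends $o$ to $h$, preserves potentials, and maps the neighbors of each $v$ bijectively to those of $\iota_h(v)$. The trivial group gives $\mathcal H=\mathcal G$.

\item For a box $B=\prod_vB_v$ on a cover, with $B_v=[\ell_v,u_v]$ and $w_v=u_v-\ell_v$, define
\[
\lo_v(x;B)=f_v'(x)+\sum_{v'\sim v}\min_{y\in B_{v'}}\partial_1f_{vv'}(x,y),\qquad
\hi_v(x;B)=f_v'(x)+\sum_{v'\sim v}\max_{y\in B_{v'}}\partial_1f_{vv'}(x,y).
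\]
Both functions are increasing in $x$ and continuous in $(x,\ell,u)$. Under Assumption~\ref{ass} they are locally Lipschitz in $(x,\ell,u)$.

\item The \emph{Langevin process} of an energy $\Phi$ driven by a continuous path $\omega$ with $\omega(0)=0$ is the solution of
\[
X(s)=\omega(s)-\int_0^s\nabla\Phi(X(s'))\,ds'.
\]
We say that $\omega$ is \emph{standard} if its coordinates are independent Brownian motions multiplied by $\sqrt{2\tau}$.
\end{itemize}

\subsection{Main Proof}\label{app:main}
The proof uses four lemmata, which are proved in Appendix~\ref{app:lem}.

\begin{lemma}[Rectangle Inequality]\label{lem:rect}
Let $f:\R^2\to\R$ be convex and continuously differentiable. For all $x_1,x_2\in[\ell,u]$ and $y_1,y_2\in[\ell',u']$,
\begin{equation}\label{eq:rect}
(u-\ell)\big[\partial_1f(u,y_1)-\partial_1f(\ell,y_2)\big]+(u'-\ell')\big[\partial_2f(x_1,u')-\partial_2f(x_2,\ell')\big]\ge0.
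\end{equation}
Consequently, every box $B$ on a cover satisfies
\begin{equation}\label{eq:box}
\sum_vw_v\big[\lo_v(u_v;B)-\hi_v(\ell_v;B)\big]\ge\sum_vw_v\big[f_v'(u_v)-f_v'(\ell_v)\big].
\end{equation}
Under Assumption~\ref{ass}, the right side is at least $\alpha\|w\|^2$.
\end{lemma}

\begin{lemma}[Enclosures]\label{lem:encl}
Let $\mathcal H$ be a cover with group $\Gamma$, let $M\ge0$, and let $X$ be the Langevin process of $F_{\mathcal H}$ driven by a standard $\omega$. There are random boxes $B^k(s)$ with widths $w^k(s)$, for integers $k\ge0$ and reals $s\ge0$, such that:
\begin{enumerate}
\item[(i)] $X(s)\in B^k(s)$ for all $k$ and $s$.
\item[(ii)] Let $h=(i,\gamma)$. Let $Y$ be the Langevin process of any $(k,M)$-pinned energy on $\T_i$, with coordinate $v$ driven by $\omega_{\iota_h(v)}$. Then $Y_o(s)\in B^k_h(s)$ for all $s$.
\item[(iii)] For all $S>0$, we have $\frac1S\int_0^S\E\|w^k(s)\|^2ds\le N|\Gamma|\,C_\kappa(M+\sigma)^2\lambda^k$.
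\end{enumerate}
\end{lemma}

\begin{lemma}[Decay of Boundary Influence]\label{lem:decay}
The limit $b_i^*=\lim_{k\to\infty}\nu_i^k$ exists in $\W$, and it is the point mass at $0$ if $\tau=0$. If $\mu_i$ is a $(k,M)$-pinned law at $i$ for each $i\in[N]$, then
\[
\sum_{i=1}^N\W^2(\mu_i,b_i^*)\le NC_\kappa(M+\sigma)^2\lambda^k.
\]
\end{lemma}

\begin{lemma}[Bounded Means]\label{lem:means}
Fix two runs. There are finite $K\ge1$ and $M_0$ with the following property. Whenever the messages in Lemma~\ref{lem:tree} come from these runs and have age at least $K$, the vector $\xi\sim\Gibbs(\Phi)$ satisfies $|\E\xi_v|\le M_0$ for all $v\in\Lambda$.
\end{lemma}

\emph{Part (a).} For an anchored initialization, Lemma~\ref{lem:tree} says that $b_i^t$ is an $(r(t),M)$-pinned law at $i$. Lemma~\ref{lem:decay} gives~\eqref{eq:main}.

\emph{Part (b).} We prove a slightly stronger statement, which is needed for~(c). Fix two runs. Let $b$ be a belief at $i$ formed from messages of these runs whose ages are at least $r\ge K$, and let $\xi\sim\Gibbs(\Phi)$ as in Lemma~\ref{lem:tree}. Let $Z$ be the maximum of $|\xi_v|$ over the at most $N^r$ vertices at distance $r$ from $o$, with $Z=0$ if there are none. Lemma~\ref{lem:means} and Fact~\ref{fact:conc} give
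\[
\E Z^2\le2M_0^2+4\sigma^2\big(1+\log(2N^r)\big).
\]
Given the coordinates outside $\mathcal D(o,r-1)$, the law of $\xi_o$ is $(r-1,Z)$-pinned. This also holds for $\tau=0$, because a minimizer minimizes over each subset of its coordinates. By convexity of $\W^2$ under mixtures and by Lemma~\ref{lem:decay},
\begin{equation}\label{eq:hybrid}
\W^2(b,b_i^*)\le NC_\kappa\lambda^{r-1}\,\E(Z+\sigma)^2\le C(r+1)\lambda^r,
\end{equation}
where $C$ depends only on the model and the two runs. Taking the two runs equal proves~(b) when $r(t)\ge K$. By Lemma~\ref{lem:well} there are only finitely many other $t$, and enlarging $C$ covers them.

\emph{Part (c).} Let $\tau>0$ and fix two runs. Let $m$ be a message $j\to i$ of age at least $K$ from one of them. Complete it to a belief with other such messages, let $\xi$ be as above, and let $v$ be the child of $o$ that corresponds to $j$. Then
\[
m'(x)=\E\big[\partial_1f_{ij}(x,\xi_v)\mid\xi_o=x\big].
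\]
Differentiation under the integral is valid because, locally uniformly in $x$, the derivative $\partial_1f_{ij}(x,y)$ grows at most linearly in $y$ and the density has Gaussian tails. By Fact~\ref{fact:pert}, the function $x\mapsto\E[\xi_v\mid\xi_o=x]$ is $\kappa$-Lipschitz. Its average over $\xi_o$ is $\E\xi_v$. Using Lemma~\ref{lem:means} and Fact~\ref{fact:conc}, we obtain
\[
|m'(x)|\le|\partial_1f_{ij}(x,0)|+L_{ij}\big[\sigma+M_0+\kappa(|x|+M_0+\sigma)\big].
\]
By the Arzel\`a--Ascoli theorem, every sequence of messages $j\to i$ with ages tending to infinity has a subsequence that converges uniformly on compact sets. By convexity, all these messages also obey a common lower bound $m(x)\ge-c|x|$.

Choose such a subsequential limit on each edge into $i$. By dominated convergence, the corresponding beliefs converge in total variation to the belief formed from the limits. By~\eqref{eq:hybrid}, that belief is $b_i^*$. Now replace the limit on one edge by any other subsequential limit from either run. The belief is again $b_i^*$, so the two limits differ by a constant. Both vanish at $0$, so they are equal. Hence the messages of the two runs converge to a common limit. The runs were arbitrary, so we may take one of them to be parallel. Dominated convergence in its updates shows that the limit is a fixed point. \qed

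\subsection{Proof of Main Lemmata}\label{app:lem}

\subsubsection{Proof of Lemma~\ref{lem:rect}}
Put $g(s,t)=f(\ell+(u-\ell)s,\ \ell'+(u'-\ell')t)$, which is convex and continuously differentiable. It suffices to show that
\[
J:=\partial_1g(P_e)-\partial_1g(P_w)+\partial_2g(P_n)-\partial_2g(P_s)\ge0
\]
for all points $P_e=(1,a)$, $P_w=(0,b)$, $P_n=(c,1)$, $P_s=(d,0)$ on the sides of the unit square. By continuity we may assume that $a,b,c,d\in(0,1)$.

The value of $J$ does not change if we subtract an affine function from $g$. It also does not change if we exchange the two coordinates or reflect the first one, and relabel the points accordingly. The vectors $P_e-P_w=(1,a-b)$ and $P_n-P_s=(c-d,1)$ are linearly independent. Subtracting a linear function, we may therefore assume that $g(P_e)=g(P_w)$ and $g(P_n)=g(P_s)$. After exchanging the coordinates if necessary and subtracting a constant, we have
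\[
g(P_n)=g(P_s)=0,\qquad g(P_e)=g(P_w)=\beta\ge0.
\]
After a reflection if necessary, $q:=c-d\in[0,1)$.

The segment from $P_s$ to $P_n$ consists of the points $(d+qt,t)$ with $t\in[0,1]$, and $g\le0$ on it. Its horizontal distances from $P_e$ and $P_w$ are
\[
\delta_e=1-d-qa>0,\qquad\delta_w=d+qb>0.
\]
Convexity along horizontal lines gives
\begin{equation}\label{eq:ew}
\partial_1g(P_e)\ge\frac{\beta}{\delta_e},\qquad-\partial_1g(P_w)\ge\frac{\beta}{\delta_w}.
\end{equation}
For the other two points we use the identities
\[
(0,\delta_e)=(1-c)(P_n-P_s)+q(P_n-P_e),\qquad
(0,-\delta_w)=d\,(P_s-P_n)+q(P_s-P_w),
\]
whose coefficients are nonnegative. Take inner products with $\nabla g(P_n)$ and $\nabla g(P_s)$, respectively, and use $\langle\nabla g(P),P-P'\rangle\ge g(P)-g(P')$. This gives
\begin{equation}\label{eq:ns}
\partial_2g(P_n)\ge-\frac{q\beta}{\delta_e},\qquad-\partial_2g(P_s)\ge-\frac{q\beta}{\delta_w}.
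\end{equation}
Adding~\eqref{eq:ew} and~\eqref{eq:ns}, we get $J\ge\beta(1-q)(\delta_e^{-1}+\delta_w^{-1})\ge0$. This proves~\eqref{eq:rect}.

The difference of the two sides of~\eqref{eq:box} is a sum over edges. The term of the edge $\{v,v'\}$ is the left side of~\eqref{eq:rect} for $f_{vv'}$ on $B_v\times B_{v'}$, evaluated at the four points that attain the minima and maxima. Hence~\eqref{eq:box} holds. \qed

\subsubsection{Proof of Lemma~\ref{lem:encl}}
The construction is made separately for each path $\omega$.

\emph{Step 1: The first box.} Let $\phi_v(s)=\sum_{v'\sim v}L_{vv'}(M+|X_{v'}(s)|)$. Consider the system
\begin{align*}
u^0_v(s)&=\omega_v(s)-\int_0^s\big[\lo_v(u^0_v;B^0)-\phi_v\big]ds',\\
\ell^0_v(s)&=\omega_v(s)-\int_0^s\big[\hi_v(\ell^0_v;B^0)+\phi_v\big]ds',
\end{align*}
where $B^0_v$ is the interval with endpoints $\ell_v^0$ and $u_v^0$, in either order. After $\omega$ is subtracted, this is an ordinary differential equation whose right side is continuous in time and locally Lipschitz in the state. It has a unique solution on a maximal interval.

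On this interval let $e(s)=\max_v\max\{X_v-u_v^0,\ \ell_v^0-X_v,\ 0\}$. The distance from $X_v$ to $B_v^0$ is at most $e$. Suppose that $X_v>u_v^0$ at some time. Since $f_v'$ and $\partial_1f_{vv'}(\cdot,y)$ are nondecreasing,
\begin{align}
\frac{d}{ds}(X_v-u_v^0)
&\le\sum_{v'\sim v}\Big[\min_{y\in B^0_{v'}}\partial_1f_{vv'}(u_v^0,y)-\partial_1f_{vv'}(u_v^0,X_{v'})\Big]-\phi_v\notag\\
&\le\sum_{v'\sim v}L_{vv'}\operatorname{dist}(X_{v'},B^0_{v'})-\phi_v\ \le\ \rho e.\label{eq:compare}
\end{align}
The same bound holds for $\ell_v^0-X_v$ when it is positive. Thus $e(s)\le\rho\int_0^se$, and Gronwall's inequality gives $e=0$. In particular $\ell^0\le X\le u^0$, so the endpoints are ordered.

The widths $w^0=u^0-\ell^0$ are continuously differentiable, and~\eqref{eq:box} gives
\begin{equation}\label{eq:energy0}
\frac12\frac{d}{ds}\|w^0\|^2\le-\alpha\|w^0\|^2+2\langle w^0,\phi\rangle\le-\frac\alpha2\|w^0\|^2+\frac2\alpha\|\phi\|^2.
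\end{equation}
Hence the widths are bounded on bounded time intervals. The box contains $X$, so the solution exists for all time.

Now let $Y$ be as in~(ii), on the subtree $\Lambda$, and write $\iota=\iota_h$. Repeat~\eqref{eq:compare} for $Y_v-u^0_{\iota(v)}$ and $\ell^0_{\iota(v)}-Y_v$, with $e$ now the maximum of their positive parts over $v\in\Lambda$. A neighbor $v'\in\Lambda$ contributes at most $L_{vv'}e$. A neighbor $v'\notin\Lambda$ contributes at most
\[
L_{vv'}\operatorname{dist}(z_{v'},B^0_{\iota(v')})\le L_{vv'}\big(M+|X_{\iota(v')}|\big),
\]
and these contributions sum to at most $\phi_{\iota(v)}$. Gronwall's inequality again applies, so $Y_v\in B^0_{\iota(v)}$ for all $v\in\Lambda$.

\emph{Step 2: The later boxes.} For $k\ge1$, define $B^k$ by the scalar equations
\[
u^k_v(s)=\omega_v(s)-\int_0^s\lo_v(u^k_v;B^{k-1})\,ds',\qquad
\ell^k_v(s)=\omega_v(s)-\int_0^s\hi_v(\ell^k_v;B^{k-1})\,ds'.
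\]
We claim that $\ell^{k-1}\le\ell^k\le X\le u^k\le u^{k-1}$, which also shows that the solutions exist for all time. We argue by induction, using Fact~\ref{fact:ode}. Since $X\in B^{k-1}$, we have for every $x$
\begin{equation}\label{eq:sandwich}
\lo_v(x;B^{k-1})\le f_v'(x)+\sum_{v'\sim v}\partial_1f_{vv'}(x,X_{v'})\le\hi_v(x;B^{k-1}).
\end{equation}
This gives the two inner inequalities. The two outer ones follow from $\phi\ge0$ when $k=1$, and from $B^{k-1}\subset B^{k-2}$ when $k\ge2$. This proves~(i).

Next we show by induction on $p$ that $Y_v\in B^p_{\iota(v)}$ whenever $\mathcal D(v,p)\subset\Lambda$. Step~1 is the case $p=0$. If $p\ge1$, each neighbor $v'$ of $v$ has $\mathcal D(v',p-1)\subset\Lambda$, so $Y_{v'}\in B^{p-1}_{\iota(v')}$. The analogue of~\eqref{eq:sandwich} for $Y$ and Fact~\ref{fact:ode} complete the induction. Taking $v=o$ and $p=k$ proves~(ii).

\emph{Step 3: The widths.} Let $k\ge1$ and $\delta=w^{k-1}-w^k\ge0$. Every point of $B^{k-1}_{v'}$ is within $\delta_{v'}$ of $B^k_{v'}$. Replacing $B^{k-1}$ by $B^k$ therefore changes each of $\lo_v$ and $\hi_v$ by at most $\sum_{v'\sim v}L_{vv'}\delta_{v'}$. Applying~\eqref{eq:box} to $B^k$, we get
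\begin{equation}\label{eq:energyk}
\frac12\frac{d}{ds}\|w^k\|^2\le-\alpha\|w^k\|^2+2\sum_v\sum_{v'\sim v}L_{vv'}w_v^k\delta_{v'}.
\end{equation}
Let $Q(w)=\sum_v\sum_{v'\sim v}L_{vv'}w_vw_{v'}$. The last term of~\eqref{eq:energyk} equals $Q(w^{k-1})-Q(w^k)-Q(\delta)$, and $Q(\delta)\ge0$ because $\delta\ge0$. The symmetric matrix $(L_{vv'})$ has nonnegative entries and row sums at most $\rho$. Its operator norm is thus at most $\rho$, and $Q(w)\le\rho\|w\|^2$.

Let $a_k$ and $q_k$ be the integrals of $\|w^k\|^2$ and $Q(w^k)$ over $[0,S]$. Since $w^k(0)=0$, integrating~\eqref{eq:energyk} gives
\[
\alpha a_k+q_k\le q_{k-1}.
\]
Together with $0\le q_k\le\rho a_k$, this yields $q_k\le\lambda q_{k-1}$. Therefore
\[
a_k\le\frac{q_{k-1}}{\alpha}\le\kappa\lambda^{k-1}a_0=(\kappa+1)\lambda^ka_0.
\]
The bound $a_k\le(\kappa+1)\lambda^ka_0$ is trivial for $k=0$.

Finally, \eqref{eq:energy0} gives $a_0\le4\alpha^{-2}\int_0^S\|\phi\|^2ds$. We have $\|\phi\|\le\rho(M\sqrt{N|\Gamma|}+\|X\|)$, so Fact~\ref{fact:langevin} gives $\E\|\phi\|^2\le\rho^2N|\Gamma|(M+\sigma)^2$. Hence $\E a_0\le4\kappa^2SN|\Gamma|(M+\sigma)^2$, and~(iii) follows. \qed

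\subsubsection{Proof of Lemma~\ref{lem:decay}}
For each $i$, let $\mu_i$ and $\mu_i'$ be $(k,M)$-pinned laws at $i$. Let $R$ bound the depths of the $2N$ subtrees involved. Consider the free group with one generator for each edge of $\mathcal G$, where the two directions of an edge stand for the generator and its inverse. Distinct non-backtracking walks from $i$ spell distinct reduced words. By Fact~\ref{fact:free}, there is a cover in which every $\iota_h$ is injective on $\mathcal D(o,R)$.

Apply Lemma~\ref{lem:encl} to this cover. For $h=(i,\gamma)$, let $Y$ and $Y'$ be the processes in~(ii) for the energies that define $\mu_i$ and $\mu_i'$. By injectivity, each is driven by a standard noise. By~(ii), $|Y_o(s)-Y_o'(s)|\le w_h^k(s)$. Fact~\ref{fact:langevin} then gives
\[
\W^2(\mu_i,\mu_i')\le\liminf_{S\to\infty}\frac1S\int_0^S\E\big[w_h^k(s)^2\big]ds.
\]
Sum over all $h\in[N]\times\Gamma$, apply~(iii), and divide by $|\Gamma|$. We obtain
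\begin{equation}\label{eq:two}
\sum_{i=1}^N\W^2(\mu_i,\mu_i')\le NC_\kappa(M+\sigma)^2\lambda^k.
\end{equation}
For $k'\ge k$, the law $\nu_i^{k'}$ is $(k,M)$-pinned for every $M\ge0$. So $(\nu_i^k)_k$ is a Cauchy sequence for $\W$ and has a limit $b_i^*$. Taking $\mu_i'=\nu_i^{k'}$ in~\eqref{eq:two} and letting $k'\to\infty$ proves the bound. An energy pinned at $z=0$ has gradient zero at $0$, because $\nabla F(0)=0$. Thus for $\tau=0$ every $\nu_i^k$, and hence $b_i^*$, is the point mass at $0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:means}}
Choose $k$ so that $\epsilon:=(NC_\kappa\lambda^k)^{1/2}$ satisfies $(1+\kappa)\epsilon\le1/2$, and put $K=k+1$. Let $\overline M=\max_{v\in\Lambda}|\E\xi_v|$, which is finite. The constants $c_1$ and $c_2$ below depend on the model and the two runs, but not on the chosen messages.

Call $v\in\Lambda\setminus\{o\}$ \emph{young} if the message of $v$, or of one of its ancestors other than $o$, has age at most $K$. Call all other vertices of $\Lambda$, including $o$, \emph{old}.

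Let $v$ be old. A shortest path from $v$ to the complement of $\Lambda$ climbs to an old vertex, possibly $v$ itself, and then descends. By Lemma~\ref{lem:tree} the descent has length at least $K+1$. Hence $\mathcal D(v,k+1)\subset\Lambda$. Let $Z$ be the maximum of $|\xi_{v'}|$ over the vertices at distance $k+1$ from $v$, with $Z=0$ if there are none. By Fact~\ref{fact:conc}, $\E Z\le\overline M+\sigma N^{(k+1)/2}$. Given the coordinates outside $\mathcal D(v,k)$, the law of $\xi_v$ is $(k,Z)$-pinned at the node $j$ where the walk $v$ ends. By Lemma~\ref{lem:decay}, its mean is within $\epsilon(Z+\sigma)$ of the mean of $b_j^*$. Therefore
\begin{equation}\label{eq:old}
|\E\xi_v|\le\epsilon\overline M+c_1\qquad\text{for every old $v$}.
\end{equation}

Now let $v$ be young. It lies in a maximal subtree of young vertices. This subtree consists of a vertex whose message has age at most $K$, together with all its descendants in $\Lambda$, and it is attached to the rest of $\Lambda$ by one edge to an old vertex $p$. By Lemma~\ref{lem:well}, only finitely many computations in the two runs produce a message of age at most $K$. So the conditional means $\E[\xi_v\mid\xi_p=0]$ take finitely many values, and are bounded in absolute value by some $c_2$. For $\tau=0$, a conditional mean stands for the minimizer with $x_p$ held fixed. Moving $x_p$ from $0$ to $y$ changes the energy of the subtree by a $\rho|y|$-Lipschitz function. Facts~\ref{fact:pert} and~\ref{fact:conc} and~\eqref{eq:old} give
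\[
|\E\xi_v|\le c_2+\kappa\,\E|\xi_p|\le c_2+\kappa(\epsilon\overline M+c_1+\sigma).
\]
Combining the two cases, $\overline M\le\overline M/2+(1+\kappa)c_1+c_2+\kappa\sigma$, which bounds $\overline M$. \qed

\subsection{Proofs of Additional Results}\label{app:add}

\subsubsection{Proof of Lemma~\ref{lem:well}}
Suppose that the inputs of an update are finite and convex. The expression in braces in Algorithm~\ref{alg} is then jointly convex. It grows superlinearly in $y$, because $f_j$ does and the other terms have affine minorants. So the new message is finite, and it is convex by Fact~\ref{fact:prekopa}.

Suppose that from some time on, all messages have age at least $k$. Eventually every computation uses only inputs from after that time, and later still every message has been recomputed from such inputs. From then on all ages are at least $k+1$. Hence $r(t)\to\infty$. \qed

\subsubsection{Proof of Lemma~\ref{lem:tree}}
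Start with $\Lambda=\{o\}$, and attach the chosen messages to the edges from the children of $o$. If the message on the edge from $v$ to its parent is an initial message, leave $v$ outside $\Lambda$. Otherwise add $v$ to $\Lambda$, substitute the formula by which the message was computed, and attach its inputs to the edges from the children of $v$. The inputs were produced strictly earlier, so the procedure ends. The nested operations $\smin$ combine into one integration, or minimization, over all coordinates except $x_o$. This gives~\eqref{eq:tree} up to a constant. The age of the message of $v$ and the distance from $v$ to its nearest descendant outside $\Lambda$ satisfy the same recursion, so they are equal. It follows that $\mathcal D(o,r)\subset\Lambda$. \qed

The last two proofs remain valid under the hypotheses of Theorem~\ref{thm:minsum}.

\subsubsection{Proof of Theorem~\ref{thm:minsum}}
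We work with boxes on $\mathcal G$ itself. The functions $\lo_i(\cdot;B)\le\hi_i(\cdot;B)$ are continuous increasing bijections of $\R$. Let $\Psi(B)$ be the box whose $i$-th interval runs from the zero of $\hi_i(\cdot;B)$ to the zero of $\lo_i(\cdot;B)$. If the neighbors of $i$ take values in their intervals of $B$, then the best value of $x_i$ lies in $\Psi(B)_i$. The map $\Psi$ preserves inclusion, and $\Psi(\{0\})=\{0\}$.

We first find a box $B$ that contains the anchors and satisfies $\Psi(B)\subset B$. Let $M>0$ bound the anchors in absolute value, and let $R>M$. Consider the complete lattice of boxes between $[-M,M]^N$ and $[-R,R]^N$. Map $B$ to the smallest box containing $\Psi(B)$ and $[-M,M]^N$, intersected with $[-R,R]^N$. This map preserves inclusion, so it has a fixed point $B$ by Tarski's theorem.

Let $A$ be the largest of the numbers $|\partial_iF(\pm Me_i)|$, where $e_i$ is the $i$-th unit vector. For each $i$, either $u_i=M$, or $u_i$ is at most the zero of $\lo_i(\cdot;B)$. Since $0\in B$, both cases give $\lo_i(u_i;B)\le A$. Similarly $\hi_i(\ell_i;B)\ge-A$. By~\eqref{eq:box},
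\[
\sum_iw_i\big[f_i'(u_i)-f_i'(\ell_i)\big]\le2A\sum_iw_i.
\]
All terms on the left are nonnegative. For a node $i$ of largest width we therefore get $f_i'(u_i)-f_i'(\ell_i)\le2AN$. Since $\ell_i\le0\le u_i$ and $f_i'$ tends to $\pm\infty$, the widths are bounded independently of $R$. For large $R$ the box lies in $(-R,R)^N$, and then $\Psi(B)\subset B$.

The boxes $\Psi^k(B)$ decrease to a box $B^\infty$ that contains $0$. By continuity, its endpoints satisfy $\lo_i(u_i;B^\infty)=\hi_i(\ell_i;B^\infty)=0$. By~\eqref{eq:box} and strict convexity of the $f_i$, all its widths are zero. Thus $B^\infty=\{0\}$.

Now consider the energy~\eqref{eq:tree} of the belief $b_i^t$. Let $y$ minimize it under the constraint that each coordinate lies in the corresponding interval of $B$. Given the other coordinates and the anchors, the unconstrained best value of $y_v$ lies in its interval of $\Psi(B)\subset B$, so it equals $y_v$. Hence the gradient vanishes at $y$, and $y$ is the unconstrained minimizer. By induction on $k$, the coordinate $y_v$ lies in its interval of $\Psi^k(B)$ whenever $\mathcal D(v,k)\subset\Lambda$. The estimate $y_o$ therefore lies in $\Psi^{r(t)}(B)_i$, which shrinks to $\{0\}$. \qed

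\subsubsection{Proof of Corollary~\ref{cor:girth}}
Apply Lemma~\ref{lem:encl} with $\mathcal H=\mathcal G$ and $M=0$. By the girth assumption, $\iota_i$ is injective on $\mathcal D(o,k)$. Let $Y$ be the process in~(ii) for the energy that defines $\nu_i^k$. Both $X_i(s)$ and $Y_o(s)$ lie in $B_i^k(s)$, and their laws tend to $\pi_i$ and $\nu_i^k$ by Fact~\ref{fact:langevin}. Property~(iii) gives $\sum_i\W^2(\pi_i,\nu_i^k)\le NC_\kappa\sigma^2\lambda^k$. Lemma~\ref{lem:decay} gives the same bound for $\sum_i\W^2(\nu_i^k,b_i^*)$. The triangle inequality completes the proof. \qed

\subsection{Facts}

\begin{fact}[Pr\'ekopa's Theorem; see~\cite{sw}]\label{fact:prekopa}
If $g(x,y)$ is jointly convex and $\smin_yg(x,y)$ is finite for all $x$, then $\smin_yg(x,y)$ is convex in $x$. For $\tau=0$ this is elementary.
\end{fact}

\begin{fact}[Strongly Log-Concave Laws~\cite{bl,sw}]\label{fact:conc}
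Let $\Phi:\R^n\to\R$ be $\alpha$-strongly convex, let $\tau>0$, and let $\xi\sim\Gibbs(\Phi)$. Every $1$-Lipschitz $g$ satisfies
\[
\operatorname{Var}g(\xi)\le\sigma^2,\qquad\mathbb P\big(|g(\xi)-\E g(\xi)|>s\big)\le2e^{-s^2/(2\sigma^2)}\quad(s>0).
\]
A union bound and integration give $\E\max_v|\xi_v-\E\xi_v|^2\le2\sigma^2(1+\log(2p))$ for any $p\ge1$ coordinates. The variance bound and this last bound are trivial for $\tau=0$.
\end{fact}

\begin{fact}[Perturbation of Means]\label{fact:pert}
Let $\Phi_0,\Phi_1:\R^n\to\R$ be $\alpha$-strongly convex, and let $\Phi_1-\Phi_0$ be $\delta$-Lipschitz. Then the means of any coordinate under $\Gibbs(\Phi_0)$ and $\Gibbs(\Phi_1)$ differ by at most $\delta/\alpha$.
\end{fact}
For $\tau>0$, the derivative of the mean along $(1-\theta)\Phi_0+\theta\Phi_1$ is $-\operatorname{Cov}(\xi_v,(\Phi_1-\Phi_0)(\xi))/\tau$. By Fact~\ref{fact:conc} its absolute value is at most $\sigma^2\delta/\tau=\delta/\alpha$. For $\tau=0$, adding the strong convexity inequalities at the two minimizers $x$ and $x'$ gives $\alpha\|x-x'\|^2\le\delta\|x-x'\|$.

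\begin{fact}[Langevin Processes; see~\cite{bgl}]\label{fact:langevin}
Let $\Phi:\R^n\to\R$ be twice continuously differentiable and $\alpha$-strongly convex. Its Langevin process exists uniquely for all time, for every continuous driving path. If the noise is standard, the law of $X(s)$ converges in $\W$ to $\Gibbs(\Phi)$. If in addition $\nabla\Phi(0)=0$, then It\^o's formula gives $\E\|X(s)\|^2\le n\sigma^2$ for all $s$.
\end{fact}

\begin{fact}[Scalar Comparison]\label{fact:ode}
Let $g(s,x)\ge\tilde g(s,x)$ be continuous and nondecreasing in $x$. Suppose that
\[
y(s)=\omega(s)-\int_0^sg(s',y(s'))\,ds',\qquad\tilde y(s)=\omega(s)-\int_0^s\tilde g(s',\tilde y(s'))\,ds'.
\]
Then $y\le\tilde y$ as long as both solutions exist.
\end{fact}
Indeed, $y-\tilde y$ starts at zero and has a nonpositive derivative whenever it is positive.

\begin{fact}[Residual Finiteness of Free Groups~\cite{ls}]\label{fact:free}
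For every finite subset of a free group, there is a homomorphism to a finite group that is injective on that subset.
\end{fact}

\end{document}
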